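\documentclass[10pt,b5paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Mult}{\operatorname{Mult}}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Multinomial probabilities near the mode:\\
short proofs by varying a Poisson mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X\sim\Mult(N;p_1,\dots,p_n)$, with every $p_i$ positive.  We give a short,
self-contained proof of Elezovi\'c's complete expansion of $\Pr\{X=m\}$ in powers of
$N^{-1}$, with its Bernoulli-polynomial coefficients.  As in the original theorem, the
expansion is uniform for fixed $n$, bounded $m-N\mathbf p$, and $\mathbf p$ in a compact
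subset of the open simplex.  We write the probability as a quotient of Poisson masses and
differentiate the remainder of one such mass with respect to its mean.  The derivative
telescopes to a single term, which controls both the order of the error and its
uniformity.  Neither Stirling's formula nor a summation formula is assumed.  The same
quotient identifies the modes with the Jefferson--D'Hondt apportionments, ties included.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $X$ be multinomial with $N\ge1$ trials and positive probabilities
$\mathbf p=(p_1,\dots,p_n)$.  Elezovi\'c \cite{el-mult} proves two theorems on
$\Pr\{X=m\}$ near the mean $N\mathbf p$: a description of the modes, and an asymptotic
expansion to all orders.  Our main purpose is to simplify the proof of the expansion.  We
prove both theorems in full, starting from the classical representation of the multinomial
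mass by Poisson masses (\S\ref{sec:setup}).

\paragraph{The mode.}  The modes are exactly the Jefferson--D'Hondt apportionments
(Theorem~\ref{thm:mode}, which is \cite[Theorem~3.1]{el-mult}).  As noted in
\cite{el-mult}, the multiplier form of this criterion goes back to Finucan \cite{finucan},
and the equivalent forms are standard in apportionment theory \cite{pukelsheim}.  The proof
of sufficiency in \cite{el-mult} is a chain of exchanges.  In \S\ref{sec:mode} it is one
observation: for a suitable common multiplier, all the Poisson factors are maximal at once.

\paragraph{The local expansion.}  Put $t_i=m_i-Np_i$.  For fixed $n$, bounded $t_i$, and
$\mathbf p$ in a compact subset of the open simplex, \cite[Theorem~4.1]{el-mult} gives the
uniform asymptotic expansion
\[
	\Pr\{X=m\}\sim\frac{\exp\bigl(\sum_{k\ge1}c_kN^{-k}\bigr)}
	{(2\pi N)^{(n-1)/2}(p_1\cdots p_n)^{1/2}},
\]
where
\begin{equation}\label{eq:ck}
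	c_k=\frac{(-1)^{k+1}}{k(k+1)}
	\Bigl[B_{k+1}-\sum_{i=1}^np_i^{-k}B_{k+1}(t_i+1)\Bigr].
\end{equation}
Expansions to low order were obtained earlier by Arenbaev \cite{arenbaev}, by Siotani and
Fujikoshi \cite{sf}, and by Ouimet \cite{ouimet}, who uses Stirling's formula and Taylor
expansions.

The analytic work behind the proof in \cite{el-mult} lies in a quoted result, the shifted
Stirling series for $\log\Gamma(y+a)$ \cite[(5.11.8)]{dlmf}, needed uniformly for bounded
$a$.  The companion paper \cite[Lemma~2.1]{el-binom} justifies this in three steps.  It
quotes the unshifted series with its error bound, re-expands each term at $y+a$ in powers of
$1/y$, and collects the resulting sums into Bernoulli polynomials by a theorem on Appell
sequences.  The unshifted series is itself usually derived from the Euler--Maclaurin formula
or from Binet's integrals.  A direct classical proof of the shifted series uses contour
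integration and the Hurwitz zeta function \cite[\S13.6]{ww}.

We replace all of this by one differentiation (Lemma~\ref{lem:poisson}).  The count in a bin
is held fixed and its mean $y$ is varied, so that $y+a$ stays equal to an integer.  The
factorial then has derivative zero, and the derivative of the whole remainder is a single
explicit term.  The Poisson law has two modes when its mean is an integer, and this tie
joins the remainders for consecutive counts.  Apart from calculus, the proof uses only the
defining properties of the Bernoulli polynomials and Wallis's formula, whose short proof we
recall.  The statements are not new, and the ingredients have classical antecedents, which
are credited in Remark~\ref{rem:provenance}.  The contribution is the shorter argument.

\section{Setup}\label{sec:setup}

Throughout, $N\ge1$, $p_i>0$ and $\sum_ip_i=1$.  The \emph{slice} is the set of
$m\in\Z_{\ge0}^n$ with $\sum_im_i=N$, and on it
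$\Pr\{X=m\}=N!\prod_i(p_i^{m_i}/m_i!)$.  For an integer $\ell\ge0$ and a real $y>0$, write
\begin{equation}\label{eq:poisson}
	f_\ell(y)=e^{-y}\frac{y^\ell}{\ell!},\qquad\text{so that}\qquad
	\frac{f_{\ell+1}(y)}{f_\ell(y)}=\frac y{\ell+1}.
\end{equation}
For $m$ on the slice and every $\lambda>0$,
\begin{equation}\label{eq:quotient}
	\Pr\{X=m\}=\frac{f_{m_1}(\lambda p_1)\cdots f_{m_n}(\lambda p_n)}{f_N(\lambda)},
\end{equation}
because the factor $e^{-\lambda}\lambda^N$ cancels.  This is the usual description of $X$ as
a vector of independent Poisson variables conditioned on their sum; see, for example,
\cite{levin}.

The Bernoulli polynomials are determined by
\begin{equation}\label{eq:bernoulli}
	\begin{gathered}
	B_1(a)=a-\tfrac12,\\
	B_{k+1}'(a)=(k+1)B_k(a),\qquad B_{k+1}(1)=B_{k+1}(0)\qquad(k\ge1),
	\end{gathered}
\end{equation}
and $B_k=B_k(0)$.  We need no other property of them.

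Finally, put $w_\ell=4^{-\ell}\binom{2\ell}{\ell}$.  Wallis's formula states that
\begin{equation}\label{eq:wallis}
	\sqrt{\pi\ell}\;w_\ell\longrightarrow1\qquad(\ell\to\infty).
\end{equation}
To recall the proof, let $I_k=\int_0^{\pi/2}\sin^kx\,dx$.  Integration by parts gives
$kI_k=(k-1)I_{k-2}$, whence $I_{2\ell}=\pi w_\ell/2$, $I_{2\ell-1}=1/(2\ell w_\ell)$ and
$I_{2\ell+1}=1/((2\ell+1)w_\ell)$.  Since $I_k$ decreases,
$2\ell/(2\ell+1)\le\pi\ell w_\ell^2\le1$.

\section{The integer mode}\label{sec:mode}

\begin{theorem}[Modes and apportionments]\label{thm:mode}
For $m$ on the slice, the following conditions are equivalent.
\begin{enumerate}
\item[\textup{(a)}] $m$ is a mode of $X$.
\item[\textup{(b)}] $m_j/p_j\le(m_i+1)/p_i$ for all $i,j$.
\item[\textup{(c)}] Some $\lambda>0$ satisfies $m_i\le\lambda p_i\le m_i+1$ for all $i$.
\item[\textup{(d)}] Some choice of $N$ largest quotients among the $p_i/k$
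	\textup{(}$1\le i\le n$, $k\ge1$\textup{)}, counted with multiplicity, takes exactly
	$m_i$ quotients from bin $i$ for every $i$.
\end{enumerate}
When they hold, the multipliers in \textup{(c)} form the interval
\[
	J=\bigl[\max_jm_j/p_j,\ \min_i(m_i+1)/p_i\bigr]\subseteq[N,N+n].
\]
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b).  We may assume $i\ne j$ and $m_j\ge1$.  Moving a unit from bin $j$ to
bin $i$ multiplies the probability by $m_jp_i/((m_i+1)p_j)$, so this factor is at most $1$.

(b)$\Rightarrow$(c).  The inequalities in (c) say that $\lambda\in J$, and (b) says that $J$
is nonempty.  Adding those inequalities gives $N\le\lambda\le N+n$; in particular
$\lambda>0$.

(c)$\Rightarrow$(a).  By \eqref{eq:poisson}, the sequence $\ell\mapsto f_\ell(\lambda p_i)$
is nondecreasing up to $\ell=m_i$ and nonincreasing from there on.  Thus $m$ maximises every
factor in the numerator of \eqref{eq:quotient}, and the denominator does not depend on $m$.

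(b)$\Leftrightarrow$(d).  The quotients of one bin decrease strictly.  So (d) says that the
last quotient $p_j/m_j$ taken from any nonempty bin is at least the first quotient
$p_i/(m_i+1)$ left in any bin.  This is (b).
\end{proof}

\begin{remark}[Provenance]
The step (c)$\Rightarrow$(a) is the Lagrange-multiplier argument for discrete allocation
problems \cite{everett}, written with Poisson masses.  The other steps are the usual ones,
as in \cite{el-mult}.
\end{remark}

\section{The complete local expansion}\label{sec:expansion}

\subsection{One Poisson factor}

Fix an integer $r\ge1$.  For integers $\ell\ge0$ and real $y>0$, define
\begin{equation}\label{eq:R}
	R_\ell(y)=\log\bigl(\sqrt{2\pi y}\,f_\ell(y)\bigr)
	+\sum_{k=1}^r\frac{(-1)^{k+1}B_{k+1}(\ell+1-y)}{k(k+1)\,y^k}.
\end{equation}

\begin{lemma}[The Poisson remainder]\label{lem:poisson}
Fix $T\ge0$.  As $y\to\infty$, we have $R_\ell(y)=O(y^{-r})$ uniformly for integers $\ell$
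with $|\ell-y|\le T$.  The implied constant depends only on $r$ and $T$.
\end{lemma}

\begin{proof}
Keep $\ell$ fixed and differentiate \eqref{eq:R} in $y$.  Write
\[
	U_k=\frac{(-1)^{k+1}B_k(\ell+1-y)}{k\,y^k}.
\]
The logarithm has derivative $(\ell+\frac12-y)/y=U_1$.  By \eqref{eq:bernoulli} and the
product rule, the $k$-th summand has derivative $U_{k+1}-U_k$.  The sum telescopes, and
\begin{equation}\label{eq:derivative}
	R_\ell'(y)=U_{r+1}=\frac{(-1)^rB_{r+1}(\ell+1-y)}{(r+1)\,y^{r+1}}.
\end{equation}
Put $\rho_\ell=R_\ell(\ell)$ for $\ell\ge1$.  A polynomial is bounded on bounded sets, so
integrating \eqref{eq:derivative} from $\ell$ to $y$ gives
\begin{equation}\label{eq:move}
	R_\ell(y)=\rho_\ell+O(y^{-r-1})\qquad(|\ell-y|\le T).
\end{equation}
It remains to show that $\rho_\ell=O(\ell^{-r})$.

Since $f_{\ell+1}(\ell+1)=f_\ell(\ell+1)$ and $B_{k+1}(1)=B_{k+1}(0)$ for $k\ge1$, we have
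\begin{equation}\label{eq:tie}
	\rho_{\ell+1}=R_\ell(\ell+1).
\end{equation}
Hence \eqref{eq:move}, with $T=1$, gives $\rho_{\ell+1}-\rho_\ell=O(\ell^{-r-1})$.  Summing
these differences shows that $\rho_\ell=L+O(\ell^{-r})$ for some constant $L$.  Finally
$f_\ell(\ell)^2/f_{2\ell}(2\ell)=w_\ell$, and at $y=\ell$ the sum in \eqref{eq:R} is
$O(1/\ell)$.  By \eqref{eq:wallis},
\[
	L=\lim_{\ell\to\infty}(2\rho_\ell-\rho_{2\ell})
	=\lim_{\ell\to\infty}\log\bigl(\sqrt{\pi\ell}\,w_\ell\bigr)=0.\qedhere
\]
\end{proof}

\subsection{Assembling the factors}

Let $Q_j$ be the coefficient of $z^j$ in the formal series $\exp(\sum_{k\ge1}c_kz^k)$, with
$c_k$ as in \eqref{eq:ck}.  By the definition of the complete Bell polynomials $Y_j$, this
means that $Q_0=1$ and $Q_j=Y_j(1!\,c_1,\dots,j!\,c_j)/j!$.

\begin{theorem}[Expansion to all orders]\label{thm:expansion}
Fix integers $n$ and $r\ge1$, a number $T\ge0$, and a compact subset $K$ of the open simplex
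$\{\mathbf p:p_i>0,\ \sum_ip_i=1\}$.  As $N\to\infty$,
\begin{equation}\label{eq:main}
	\Pr\{X=m\}=\frac{1}{(2\pi N)^{(n-1)/2}(p_1\cdots p_n)^{1/2}}
	\Bigl(\sum_{j=0}^{r-1}\frac{Q_j}{N^j}+O(N^{-r})\Bigr),
\end{equation}
uniformly over $\mathbf p\in K$ and over the points $m$ of the slice with
$\max_i|m_i-Np_i|\le T$.  The implied constant depends on $n,r,T,K$ alone.
\end{theorem}

\begin{proof}
Write
\[
	\Lambda=\log\Bigl[(2\pi N)^{(n-1)/2}(p_1\cdots p_n)^{1/2}\Pr\{X=m\}\Bigr].
\]
Taking $\lambda=N$ in \eqref{eq:quotient} gives
\[
	\Lambda=\sum_{i=1}^n\log\bigl(\sqrt{2\pi Np_i}\,f_{m_i}(Np_i)\bigr)
	-\log\bigl(\sqrt{2\pi N}\,f_N(N)\bigr).
\]
Substitute \eqref{eq:R} for each logarithm.  The Bernoulli polynomials are evaluated at
$t_i+1$ for bin $i$ and at $1$ for the last term, so we obtain the exact identity
\begin{equation}\label{eq:exact}
	\Lambda=\sum_{k=1}^r\frac{c_k}{N^k}+\sum_{i=1}^nR_{m_i}(Np_i)-R_N(N).
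\end{equation}
On $K$ the $p_i$ have a common positive lower bound, so Lemma~\ref{lem:poisson} makes each
of the $n+1$ remainders uniformly $O(N^{-r})$.  For the same reason, and because
$|t_i|\le T$, the numbers $c_1,\dots,c_r$ are uniformly bounded.  Hence so is the $r$-th
derivative of $\exp(\sum_{k\le r}c_kz^k)$ on $0\le z\le1$.  Taylor's theorem at $z=0$,
evaluated at $z=1/N$, now gives $e^\Lambda=\sum_{j<r}Q_jN^{-j}+O(N^{-r})$, which is
\eqref{eq:main}.
\end{proof}

\begin{remark}[Provenance and contribution]\label{rem:provenance}
Lemma~\ref{lem:poisson} is the classical shifted Stirling series in the case where the
argument of the gamma function is an integer.  Its Poisson form for $\ell=\lfloor y\rfloor$
appears in \cite[Theorem~4.1]{el-mad}, where it is deduced from that series.  The telescoping
in \eqref{eq:derivative} is of the kind used to prove Darboux's formula, and from it the
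Euler--Maclaurin formula \cite[\S\S7.1, 7.21]{ww}.  Determining the constant by Wallis's
formula goes back to Stirling.

The saving comes from applying the telescoping to the finished remainder, as a function of
the Poisson mean.  Identity \eqref{eq:derivative} holds for every $y>0$, however far from
$\ell$.  It therefore does two jobs that are separate in the usual route: between $\ell$ and
$\ell+1$ it yields the unshifted series, and between $\ell$ and $y$ it yields the shift and
the uniformity in it.  No series has to be re-expanded, and no Bernoulli sum has to be
recognised.
\end{remark}

\subsection{The range of validity}

Nothing in \eqref{eq:derivative} or \eqref{eq:exact} requires the $t_i$ to be bounded.
Keeping the constants gives the following supplement, which is not needed for
Theorem~\ref{thm:expansion}.

\begin{proposition}[An explicit bound for the logarithm]\label{prop:explicit}
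Let $r\ge1$, and let $\beta_r$ be the sum of the absolute values of the coefficients of the
polynomial $B_{r+1}(a)$.  For all $n$, $N$ and $\mathbf p$ as in \S\ref{sec:setup}, and
every $m$ on the slice with all $m_i\ge1$,
\[
	\Bigl|\Lambda-\sum_{k=1}^r\frac{c_k}{N^k}\Bigr|
	\le\beta_r\biggl[\frac1{N^r}+\sum_{i=1}^n\Bigl(\frac1{m_i^r}
	+\frac{(1+|t_i|)^{r+2}}{\min(m_i,Np_i)^{r+1}}\Bigr)\biggr].
\]
\end{proposition}

\begin{proof}
We have $|B_{r+1}(a)|\le\beta_r\max(1,|a|)^{r+1}$.  For $\ell\ge1$, integrating
\eqref{eq:derivative} from $\ell$ to $y$ therefore gives
\[
	|R_\ell(y)-\rho_\ell|\le\beta_r\,\frac{(1+|\ell-y|)^{r+2}}{\min(\ell,y)^{r+1}}.
\]
By \eqref{eq:derivative} and \eqref{eq:tie},
$|\rho_{s+1}-\rho_s|\le\beta_r\int_s^{s+1}u^{-r-1}\,du$ for $s\ge1$.  Since $\rho_s\to0$,
summing over $s\ge\ell$ gives $|\rho_\ell|\le\beta_r\ell^{-r}$.  Insert both bounds in
\eqref{eq:exact}.
\end{proof}

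\begin{remark}[Growing displacements]\label{rem:range}
Fix $n$, $K$, $r$ and $0\le\alpha<1$.  If $\mathbf p\in K$ and $\max_i|t_i|=O(N^\alpha)$,
the bound is $O\bigl(N^{-r}+N^{\alpha(r+2)-r-1}\bigr)$.  By taking $r$ large, the error can
be made smaller than any prescribed power of $N^{-1}$.  This includes the range
$\alpha=2/3$ of \cite[Theorem~2.1]{ouimet}.  The statement concerns the logarithm only; the
error $O(N^{-r})$ in \eqref{eq:main} is claimed only for bounded $t_i$.  We have not
optimised the constants.  For error bounds for the shifted Stirling series itself, see Nemes
\cite{nemes}.
\end{remark}

\section{Concluding remarks}\label{sec:conclusion}

Both theorems come from the quotient \eqref{eq:quotient} and from the fact that $\ell$ is a
mode of the Poisson law precisely when its mean lies in $[\ell,\ell+1]$.  For the
multinomial mode, one chooses $\lambda$ so that every $\lambda p_i$ lies in the
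corresponding interval.  For the expansion, one moves the mean through these intervals in
turn, using \eqref{eq:derivative} inside each interval and \eqref{eq:tie} at its endpoint.
The quota bounds and the Ces\`aro averages studied in \cite{el-mult} are further
developments of the two theorems and have not been treated here.

\end{document}
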